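# Diminishing Sensitivity to Reserve Prices in Asymmetric First Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers in first-price auctions tune their reserve prices by measuring how winning bids react. To reduce the noise in such measurements, Feng, Lahaie, Schneider and Ye assume *diminishing sensitivity*: the higher a winning bid, the less it moves when the reserve is raised. In this paper, we ask whether the assumption follows from equilibrium. We show that it does for any number of asymmetric bidders with independent values and log-concave distribution functions. For arbitrary independent values it can fail, but only by a factor $1/u$ at quantile $u$, and this factor is tight. In particular, raising a binding reserve by $\delta$ raises the $u$-quantile of the winning bid by at least $\delta$ times the probability of no sale, and by at most $\delta/u$. We use these results to bound the revenue gradient in terms of the demand curve alone, tightly for two bidders, and to remove the leading bias of quantile truncation.

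## 1 Introduction

Raising the reserve price of an auction has two effects. Some sales are lost, and the remaining sales may take place at higher prices. The first effect can be read off the demand curve. In a *first-price* auction, the format used by the major ad exchanges, the second effect is strategic. Bidders near the reserve bid more, their stronger rivals answer, and the increase travels up the bid distribution.

Feng et al. [4] optimize first-price reserves by estimating this increase from experiments. They represent the market by one bidder who holds the highest value and places the highest bid. Their preferred estimator, *quantile truncation*, discards the largest bids. Its analysis assumes that the representative bidder reacts less to the reserve when its value is higher. They adopt this *diminishing sensitivity* as a plausible description of behavior, and note that utility maximization does not imply it.

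In this work we ask whether *equilibrium* implies it. For $m$ i.i.d. bidders with distribution $F$, the classical bidding formula [16] gives $\partial b/\partial r=(F(r)/F(v))^{m-1}$, so the answer is yes. Advertisers are not identical, however, and with asymmetric bidders there is in general no formula. The likely identity of the winner changes with the bid, and bidders can enter and leave the competition at different bid levels.

### Our Results

Suppose that a binding reserve is raised by $\delta$, and let $\Delta(u)$ be the increase in the $u$-quantile of the equilibrium winning bid. For arbitrary independent values we prove that
$$\Delta(1)\le\Delta(u)\le\Delta(1)/u$$
(Theorem 3.1). Thus the top bid is always the least sensitive one, and diminishing sensitivity holds up to a factor $1/u$. This factor is tight even for two bidders with smooth densities. If every bidder's distribution function is log-concave, then diminishing sensitivity holds exactly (Theorem 3.2).

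We then bound the total response above any quantile (Theorem 3.3). Let $u_0$ be the probability that no value exceeds the reserve. Per unit of reserve, the gain from higher bids lies between $\frac56u_0\ln(1/u_0)$ and $\ln(1/u_0)$. For two bidders the factor $\frac56$ can be dropped, and both ends are then tight. A seller can therefore bracket the optimal reserve without knowing how demand is divided among bidders.

Finally, we show that truncating at quantile $q$ always biases the gradient downwards by an amount of order $1-q$. Capping the large bids instead reduces the bias to order $(1-q)^2$, with no shape restriction on the distributions (Theorem 4.3).

### Related Work

The closest earlier work concerns *uniqueness of equilibrium in asymmetric first-price auctions* [10, 12, 13, 15]. For smooth distributions, these papers show that solutions of the equilibrium equations are monotone in the top bid, which yields the sign of the response to a reserve. We borrow their idea of comparing two solutions from the top bid downwards. Lebrun [11] shows that equilibria depend continuously on the value distributions. We know of no earlier general bounds on the size of the response, or on how it varies across quantiles.

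Jin and Lu [6] describe equilibria for arbitrary distributions through monotone bid-to-value maps. Appendix A proves the version of this known structure that we need, and we claim no novelty for its statements.

There is also work on *reserve prices with asymmetric bidders*. Kaplan and Zamir [7] solve the case of two uniform bidders, and Kirkegaard [8] studies how reserves affect the ranking of auction formats. Kotowski [9] considers bidder-specific reserves. In a different model, Albrecht and Whitmeyer [1] study how a cost is passed through to the quantiles of an equilibrium price distribution.

## 2 Preliminaries

One item is sold to $m\ge2$ risk-neutral bidders by a first-price auction with public reserve $r$. Bidder $i$ has a private value $v_i\in[0,1]$, drawn independently with distribution function $F_i$. Atoms, gaps and different supports are allowed. We write $Q_i(u)=\min\{v:F_i(v)\ge u\}$.

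The highest value has distribution function $\mathcal F=\prod_iF_i$, and the *demand curve* is $D(r)=\Pr[\max_iv_i\ge r]$. Throughout, reserves are *binding*, meaning that $D(r)<1$.

An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed, in which bidders with $v_i<r$ stay out and the others bid in $[r,v_i]$. Equilibria exist under suitable tie-breaking [5, 10]. Our results hold for every tie-breaking rule and every choice of an equilibrium at each reserve.

For $b\ge r$, let $G_i(b)$ be the probability that $i$ stays out or bids at most $b$. Define
$$H_i=\prod_{j\ne i}G_j,\qquad W=\prod_jG_j,\qquad \beta(u)=\min\{b\ge r:W(b)\ge u\}\quad(0<u\le1).$$
Thus $\beta$ is the quantile function of the winning bid, where an unsold item is recorded at price $r$. The top bid is $\bar b=\beta(1)$. Following [4], we split expected revenue into a *bidding component* $E$ and a *demand component*:
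$$\mu(r)=E(r)+rD(r),\qquad E(r)=\int_0^1\beta(u)\,du-r. \tag{1}$$

### Equilibrium Response

We compare two reserves $r<\tilde r=r+\delta$. A tilde marks quantities of the equilibrium at $\tilde r$. The *response* at quantile $u$ is
$$\Delta(u)=\tilde\beta(u)-\beta(u).$$
Note that $\Delta(u)=\delta$ for $u\le\mathcal F(r)$.

**Definition 2.1.** A market has *diminishing sensitivity* if $\Delta$ is nonincreasing for all $r<\tilde r$.

For continuous $\mathcal F$, the representative bidder of [4, Appendix A] bids $b(r,v)=\beta(\mathcal F(v))$ when $v\ge r$. The condition in [4, Definition 2.2] is therefore Definition 2.1 restricted to $u\ge\mathcal F(\tilde r)$. Our positive results cover all quantiles, and our counterexamples lie in this restricted range.

## 3 Sensitivity of Equilibrium Bids

We first give a bound that holds in every market. Omitted proofs are in Appendix B.

**Theorem 3.1.** *For all $u\in(0,1]$,*
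$$\Delta(1)\le\Delta(u)\le\frac{\Delta(1)}u .$$
*In particular, $\Delta(u_H)\le\Delta(u_L)/u_H$ for all quantiles $u_L,u_H$, and*
$$\mathcal F(r)\le\frac{\Delta(u)}\delta\le\frac1u .$$

The proof follows, for each bidder, the shift in the distribution of the highest competing bid. The smallest of these $m$ shifts falls as the bid rises. The largest, multiplied by the quantile, rises. The two agree at the top bid, and $\Delta$ lies between them.

The factor $1/u_H$ disappears under a standard shape restriction. We call $F_i$ *log-concave* if $\ln F_i$ is concave on $\{F_i>0\}$. This covers every log-concave density, every density that is nonincreasing on an interval support, and truncated lognormal distributions [2].

**Theorem 3.2.** *If every $F_i$ is log-concave, then the market has diminishing sensitivity. In particular, $\Delta(u)\le\delta$ for all $u$.*

The bidders need not be ordered by strength or share a support. The proof shows that, at a fixed quantile of the winning bid, a higher reserve weakly reduces every bidder's margin between value and bid. Smaller margins make the quantile function flatter.

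Revenue depends on the integral of the response, for which we have the following bounds.

**Theorem 3.3.** *Let $\kappa_2=1$, and let $\kappa_m=5/6$ for $m\ge3$. For arbitrary $F_i$ and all $q\in(0,1]$,*
$$\kappa_m\,q\ln(1/q)\,\Delta(q)\le\int_q^1\Delta(u)\,du\le\ln(1/q)\,\Delta(q).$$

Section 5 shows that the upper bound is tight, and that the lower bound is tight for two bidders. For $m\ge3$ the best constant is strictly below one. We do not determine it exactly: it lies between $5/6$ and $0.974$.

## 4 Gradients under Equilibrium Response

### 4.1 Bounding the Bidding Component Gradient

Let $u_0=\mathcal F(r)$. By (1), $E(\tilde r)-E(r)=\int_{u_0}^1(\Delta(u)-\delta)\,du$. Since $\Delta(u_0)=\delta$, the theorems above give the following.

**Corollary 4.1.** *In every market,*
$$\max\Big\{\kappa_mu_0\ln\frac1{u_0},\ u_0(1-u_0)\Big\}\le\frac{E(\tilde r)-E(r)}\delta+1-u_0\le\ln\frac1{u_0}.$$
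*If every $F_i$ is log-concave, then $E$ is nonincreasing.*

When few auctions clear, the discrete gradient of $E$ is therefore $O((1-u_0)^2)$. In a log-concave market, no reserve above a binding maximizer of $rD(r)$ earns more than that maximizer.

For a numerical illustration, let the highest value be uniform on $[0,1]$. Then $\mu$ is locally Lipschitz on $(0,1)$, and almost everywhere
$$\kappa_mr\ln(1/r)-r\le\mu'(r)\le\ln(1/r)-r .$$
Every local maximizer of revenue in $(0,1)$ lies in $[0.301,\,0.568]$, whatever the number of bidders and their individual distributions. With two log-concave bidders it lies in $[1/e,\,1/2]$.

Since $r(1-D(r))$ is nondecreasing and $\Delta(u)\le\min\{1,\delta/u\}$, we also obtain a bound that does not involve the demand curve.

**Corollary 4.2.** *In every market, $\mu(r+\delta)-\mu(r)\le\delta\,(1+\ln(1/\delta))$.*

In a second-price auction the corresponding bound is $\delta$. Here the logarithm is necessary, by Theorem 5.1(d).

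### 4.2 Estimating the Bidding Component Gradient

Suppose that we run $n$ independent auctions at each reserve. Let $Y_1\le\dots\le Y_n$ be the amounts by which the winning bids exceed $r$, with zero for an unsold item. Define $\tilde Y_i$ in the same way for $\tilde r$. We want to estimate $(E(\tilde r)-E(r))/\delta$.

Fix $q\in(0,1)$ with $qn$ an integer. Quantile truncation [4] uses the estimate
$$\frac1{n\delta}\sum_{i\le qn}(\tilde Y_i-Y_i)-(1-q).$$
As $n\to\infty$, this falls short of the target by $\frac1\delta\int_q^1\Delta$. Under diminishing sensitivity, [4, Theorem 4.3] bounds the shortfall by $(1-q)\Delta(q)/\delta$. Theorem 3.2 justifies that bound in log-concave markets. In general, Theorem 3.3 replaces $1-q$ by $\ln(1/q)$.

Theorem 3.1 also shows that the shortfall is always *at least* $(1-q)\Delta(1)/\delta\ge(1-q)\mathcal F(r)$. The discarded bids respond by nearly as much as the largest retained bid. This suggests the classical winsorized mean, which caps large observations. With $k=qn+1$, let
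$$\hat G_E=\frac1{n\delta}\sum_{i=1}^n\big(\tilde Y_{\min(i,k)}-Y_{\min(i,k)}\big).$$

**Theorem 4.3.** *Let $v_{(k)}$ be the $k$th smallest of $n$ independent draws from $\mathcal F$. In every market,*
$$\Big|\mathbb E\hat G_E-\frac{E(\tilde r)-E(r)}\delta\Big|\le\frac{(1-q)^2}q\cdot\frac{\Delta(1)}\delta\le\frac{(1-q)^2}q,\qquad \mathrm{Var}(\hat G_E)\le\frac{8\,\mathbb E[v_{(k)}^2]}{qn\delta^2}.$$

As in [4], the variance bound scales with the square of the value at the threshold, although our constant is larger. For the choice $q=0.8$ used there, the bias is at most a quarter of the limiting bias of truncation.

## 5 Examples

**A market without diminishing sensitivity.** Bidder 1 has value $1$ with probability $0.9$. Bidder 2 has value $0.4$ with probability $0.1$. Otherwise their values are zero. Two-point markets of this kind are a classical source of explicit equilibria [14]. For $r\in[0.1,0.2]$, an equilibrium is given by
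$$\bar b=1-0.9(1-r),\qquad G_1(b)=\frac{0.4-\bar b}{0.4-b},\qquad G_2(b)=\frac{1-\bar b}{1-b}\qquad(r\le b\le\bar b).$$
Raising the reserve from $0.1$ to $0.2$ has the following effect.

| Quantile $u$ | $\beta(u)$ | $\tilde\beta(u)$ | $\Delta(u)$ |
|---|---|---|---|
| 0.50 | 0.100 | 0.200 | 0.100 |
| 0.63 | 0.100 | 0.223 | 0.123 |
| 1.00 | 0.190 | 0.280 | 0.090 |

The strong bidder often bids exactly the reserve, hoping that its rival is absent. At the higher reserve it does so less often. As a result, some quantiles rise by more than the reserve does.

**Tightness.** The same construction gives extremal markets.

**Theorem 5.1.** *Fix $0<u_0<q<1$.*

*(a) There is a sequence of two-bidder markets and pairs of reserves, with $\mathcal F(r),\mathcal F(\tilde r)\to u_0$, along which $\Delta(u)/\delta\to1$ for $u<q$ and $\Delta(u)/\delta\to1/u$ for $q<u<1$.*

*(b) The same holds with $q/u$ in place of $1/u$.*

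*(c) Theorem 3.3 is false if $\kappa_3$ is replaced by $0.974$.*

*(d) As $\delta\to0$, the supremum of $\mu(r+\delta)-\mu(r)$ over markets and reserves is $(1+o(1))\,\delta\ln(1/\delta)$.*

*In (a)–(c), all values can be given smooth positive densities on $[0,1]$.*

Taking $u_0<u_L<q<u_H$ in (a) shows that the factor $1/u_H$ in Theorem 3.1 is best possible. Letting $u_0\uparrow q$ and $u\uparrow1$ in (b) does the same for the lower bound $\mathcal F(r)$. With a threshold just below $q$, parts (a) and (b) approach the two ends of Theorem 3.3 for $m=2$.

# Appendix

A prime denotes a left derivative with respect to the bid. A dot denotes a right derivative with respect to $t=\ln(1/u)$. We repeatedly use the fact that a continuous function is monotone if its left derivative, or its right derivative, has a fixed sign.

## A The Structure of Equilibrium

Since the reserve is binding, $G_i(r)\ge F_i(r)>0$. A bid slightly above $x$ wins with probability at least $H_i(x)$, and a bid $b$ wins with probability at most $H_i(b)$. This has two consequences.

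- **(E1)** For almost every value–bid pair $(v,b)$ of bidder $i$ with $v>r$, the bid $b$ maximizes $(v-x)H_i(x)$ over $x\ge r$. The maximum is positive, and the pair wins with probability exactly $H_i(b)$.
- **(E2)** For each $b$, at most one bidder has a positive probability of bidding $b$ with a value above $r$. Otherwise two such bidders would tie for the highest bid with positive probability, and by (E1) both would win.

**Lemma A.1.** *(a) Each $G_i$ is continuous on $[r,\infty)$. There is a bidder, denoted $*$, such that $G_j(r)=F_j(r)$ for all $j\ne*$.*

*(b) The functions $1/W$ and $1/H_i$ are convex on $[r,\infty)$ and have negative left derivatives on $(r,\bar b]$.*

*Proof.* (a) The second claim is (E2) at $b=r$. For the first, suppose that $G_i$ jumps at $b>r$. By (E2), no other $G_j$ jumps there, while $H_j$ jumps there for each $j\ne i$. An optimal pair $(v,x)$ of bidder $j$ satisfies $v-x\ge(v-r)H_j(r)\ge(x-r)H_j(r)$. So its margin stays bounded away from zero as $x\uparrow b$, and $b$ is strictly better than $x$ once $x$ is close enough. Hence $H_i$ is constant on some interval $(b-\varepsilon,b]$. This contradicts the optimality of $b$ for bidder $i$.

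(b) Call $i$ *active* at $b>r$ if $G_i$ is not constant near $b$. A limit of optimal pairs then gives a value $w_i>b$ for which $b$ is optimal. Equivalently,
$$\frac1{H_i(x)}\ge\ell_i(x):=\frac{w_i-x}{(w_i-b)H_i(b)}\qquad(x\ge r),$$
with equality at $b$. In particular $H_i$ is not constant near $b$, so a second bidder is active.

A continuous function that is not convex is touched locally from above, at an interior point, by a strictly concave quadratic. Suppose that such a quadratic $P$ touches $1/W$ at $b$. Then $W$ is not constant near $b$, so the set $A$ of active bidders has size $k\ge2$. Near $b$ we have $\prod_{i\in A}H_i=CW^{k-1}$ for a constant $C>0$. Thus
$$\prod_{i\in A}\ell_i\le\prod_{i\in A}\frac1{H_i}\le\frac{P^{k-1}}C,$$
with equality at $b$. For $i\in A$, the function $1/H_i$ is squeezed between $\ell_i$ and $P^{k-1}/(C\prod_{j\in A\setminus\{i\}}\ell_j)$, so it is differentiable at $b$. At this point
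$$(\ln H_i)'=a_i:=\frac1{w_i-b},\qquad(\ln W)'=a:=\frac1{k-1}\sum_{i\in A}a_i .$$
Since $G_i=W/H_i$ is nondecreasing, $a_i\le a$. The function $f=(C\prod_{i\in A}\ell_i)^{1/(k-1)}$ touches $P$ from below at $b$, and yet
$$\frac{f''(b)}{f(b)}=\frac1{k-1}\sum_{i\in A}a_i(a-a_i)\ge0 .$$
This is a contradiction, so $1/W$ is convex.

Where $i$ is active, $1/H_i$ has a supporting line. Elsewhere it is locally a constant multiple of $1/W$. In neither case can a strictly concave quadratic touch it from above, so it is convex too.

Finally, if $\bar b>r$, some bidder $i$ is active at $\bar b$. For each such bidder, the line $\ell_i$ gives $H_i'(\bar b)>0$. Hence $W'(\bar b)>0$. An inactive bidder $j$ has $H_j=W$ near $\bar b$. Convexity extends these signs to $(r,\bar b]$. ∎

For $b\in(r,\bar b]$, define
$$\sigma=\frac W{W'},\qquad s_i=\frac{H_i}{H_i'},\qquad\nu=b+\sigma,\qquad\varphi_i=b+s_i,\qquad p_i=\sigma\,(\ln G_i)'=1-\frac\sigma{s_i}.$$
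These functions are left-continuous. We have $0<\sigma\le s_i$ and $\sum_ip_i=1$. The left tangents to $1/W$ and $1/H_i$ at $b$ vanish at $\nu(b)$ and $\varphi_i(b)$. By convexity, $\nu$ and $\varphi_i$ are nondecreasing, and for all $x\ge r$,
$$(\varphi_i(b)-x)H_i(x)\le s_i(b)H_i(b),\qquad(\nu(b)-x)W(x)\le\sigma(b)W(b). \tag{2}$$

**Lemma A.2.** *Let $\theta_i(b)=Q_i(G_i(b))$. For $b\in(r,\bar b]$,*
$$F_i(\varphi_i(b)-)\le G_i(b)\le F_i(\varphi_i(b)),\qquad\varphi_i(b)=\max\{\theta_i(b),\nu(b)\}.$$

*Proof.* On $(r,\bar b]$, the payoff $(v-x)H_i(x)$ has left derivative $H_i'(x)(v-\varphi_i(x))$. So values above $\varphi_i(b)$ almost surely bid above $b$, and values below $\varphi_i(b)$ almost surely do not. This proves the inequalities, and gives $\varphi_i\ge\max\{\theta_i,\nu\}$.

If $\varphi_i(b)>\nu(b)$, then $G_i'(b)>0$. For $r<x<b$ we get $F_i(\varphi_i(x)-)\le G_i(x)<G_i(b)$, so $\varphi_i(x)\le\theta_i(b)$. Now let $x\uparrow b$. ∎

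It follows that
$$p_i=1-\frac\sigma{\theta_i-b}=\frac{\theta_i-\nu}{\theta_i-b}\ \text{ if }\theta_i>\nu,\qquad p_i=0\ \text{ otherwise},\qquad\sum_ip_i=1. \tag{3}$$
The lemma also lets us compare two equilibria:
$$G_i(b)<\tilde G_i(x)\ \Rightarrow\ \varphi_i(b)\le\tilde\varphi_i(x),\qquad G_i(b)>\tilde G_i(x)\ \Rightarrow\ \varphi_i(b)\ge\tilde\varphi_i(x). \tag{4}$$

## B Omitted Proofs

We write $c=\Delta(1)$, so that the top bid at $\tilde r$ is $\bar b+c$.

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Let $b\in(r,\bar b]$ and $x\in(\tilde r,\bar b+c]$, with $x>b$ and $\tilde H_i(x)=H_i(b)$.*

*(a) If $\tilde H_j(x)\ge H_j(b)$ for all $j$, then $\tilde\varphi_i(x)\ge\varphi_i(b)$.*

*(b) If $\tilde H_j(x)\le H_j(b)$ for all $j$, then $\tilde s_i(x)\le s_i(b)$.*

*Proof.* Recall that $\prod_jH_j=W^{m-1}$ and $G_i=W/H_i$. If one of the assumed inequalities is strict, then $\tilde G_i(x)>G_i(b)$ in case (a), and $\tilde G_i(x)<G_i(b)$ in case (b). Both claims then follow from (4).

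Otherwise $\tilde G_j(x)=G_j(b)$, and hence $\tilde\theta_j(x)=\theta_j(b)$, for all $j$. We apply (3) at $b$ and at $x$. If $\tilde\nu<\nu$, then $\tilde p_j>p_j$ whenever $p_j>0$. If $\tilde\sigma>\sigma$, then $\tilde p_j<p_j$ whenever $\tilde p_j>0$. Both are impossible, since $p$ and $\tilde p$ each sum to one. So $\tilde\nu\ge\nu$ and $\tilde\sigma\le\sigma$, and both claims follow from Lemma A.2. ∎

For $b\in[r,\bar b]$, define
$$\psi_i(b)=\min\{x\ge\tilde r:\tilde H_i(x)\ge H_i(b)\},\qquad\Gamma(b)=\max_i\psi_i(b)-b,\qquad\gamma(b)=\min_i\psi_i(b)-b .$$
By Lemma A.1, each $\psi_i$ is continuous and nondecreasing. At $b>r$, its left derivative is $\tilde s_i(\psi_i(b))/s_i(b)$ if $\psi_i(b)>\tilde r$, and zero otherwise.

At the top, $\Gamma(\bar b)=\gamma(\bar b)=c$. At the bottom, $\gamma(r)=\delta$, because $H_*(r)=\prod_{j\ne*}F_j(r)\le\tilde H_*(\tilde r)$. Moreover,
$$\gamma(\beta(u))\le\Delta(u)\le\Gamma(\beta(u)). \tag{5}$$
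For $u\ge W(r)$, this follows from $\prod_jH_j=W^{m-1}$. For $u<W(r)$, it follows from $\delta\le\Delta(u)\le\Delta(W(r))$.

**Lemma B.2.** *On $[r,\bar b]$, the function $W\Gamma$ is nondecreasing and $\gamma$ is nonincreasing. Also, $c>0$.*

*Proof.* Let $b>r$ satisfy $\Gamma(b)>0$, and put $\psi=b+\Gamma(b)$. We claim that
$$-\sigma(b)\Gamma'(b)\le\Gamma(b). \tag{6}$$

Suppose first that $\psi>\tilde r$. Some $i$ with $\psi_i(b)=\psi$ satisfies $\Gamma'(b)=\psi_i'(b)-1$. Lemma B.1(a) gives $\tilde\varphi_i(\psi)\ge\varphi_i(b)$, and so
$$-\Gamma'(b)=1-\frac{\tilde s_i(\psi)}{s_i(b)}\le\frac{\Gamma(b)}{s_i(b)}\le\frac{\Gamma(b)}{\sigma(b)} . \tag{7}$$

Suppose next that $\psi=\tilde r$, so that $\Gamma'(b)=-1$. Let $*$ be the bidder given by Lemma A.1(a) for the reserve $\tilde r$. For $r<x<b$,
$$H_*(x)<H_*(b)\le\tilde H_*(\tilde r)=\prod_{j\ne*}F_j(\tilde r).$$
Hence $G_j(x)<F_j(\tilde r)$ for some $j$, and Lemma A.2 gives $\nu(x)\le\varphi_j(x)\le\tilde r$. Letting $x\uparrow b$ yields $\sigma(b)\le\Gamma(b)$. This proves (6).

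Inequality (6) says that $(W\Gamma)'\ge0$ wherever $\Gamma>0$. Since $\Gamma(r)\ge\delta$, the function $\Gamma$ cannot have a first zero. So $W\Gamma$ is nondecreasing throughout, and $c>0$.

Now let $b>r$ satisfy $\gamma(b)>0$. If $b+\gamma(b)=\tilde r$, then $\gamma'(b)=-1$. Otherwise Lemma B.1(b) gives $\psi_i'(b)\le1$ for every $i$ attaining the minimum. In both cases $\gamma'(b)\le0$. Since $\gamma(\bar b)=c>0$, the function $\gamma$ cannot have a last zero, and it is nonincreasing throughout. ∎

*Proof of Theorem 3.1.* By (5) and Lemma B.2, $c\le\Delta(u)\le c/W(\beta(u))\le c/u$. At $u=\mathcal F(r)$ this gives $\mathcal F(r)\delta\le c\le\delta$. The remaining claims follow. ∎

### B.2 Proof of Theorem 3.2

If $\bar b=r$, then $c\le\delta$ forces $\tilde\beta\equiv\tilde r$, and $\Delta$ is constant. So assume that $\bar b>r$. By log-concavity, $V_i(y)=Q_i(e^y)$ is convex, nondecreasing and continuous on $(-\infty,0]$.

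**Step 1: low quantiles.** We first show that $W(r)=\mathcal F(r)$. Otherwise $G_*(r)>F_*(r)$, so $\varphi_*\ge Q_*(G_*(r))>r$. Then $1/s_*$ is bounded near $r$, and $\ln H_*(b)-\ln H_*(r)=O(b-r)$. Therefore
$$0\le\ln G_j(b)-\ln F_j(r)=O(b-r)\qquad(j\ne*).$$
If $F_j(r)=1$, then $\theta_j\le r$. If $F_j(r)<1$, then $V_j$ is Lipschitz near $\ln F_j(r)$, where its value is at most $r$. In both cases $\theta_j(b)\le r+O(b-r)$.

Since $p_*<1$, at each $b$ some $j\ne*$ has $p_j>0$. By (3), $\sigma(b)=O(b-r)$. Then $\ln(1/W(r))=\int_r^{\bar b}db/\sigma=\infty$, a contradiction.

Put $u_1=\tilde W(\tilde r)$. We have shown that $W(r)=\mathcal F(r)\le u_1$. On $(0,u_1]$, the function $\Delta=\tilde r-\beta$ is nonincreasing. As $\Delta$ is continuous, it remains to treat $u>u_1$, where both $\beta(u)>r$ and $\tilde\beta(u)>\tilde r$.

**Step 2: comparing margins.** For $0\le t<\ln(1/u_1)$, evaluate the two equilibria at $\beta(e^{-t})$ and $\tilde\beta(e^{-t})$ respectively. Let $y_i=\ln G_i$ and $a_i=\theta_i-\beta$. Then
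$$\dot\beta=-\sigma,\qquad\dot y_i=-p_i,\qquad\theta_i=V_i(y_i),$$
and likewise with tildes. Define
$$M(t)=\max\{0,\ \max_i(\tilde a_i-a_i)\}.$$
This function is continuous. Also $M(0)=0$, because $\tilde a_i-a_i=-c$ at $t=0$.

We claim that
$$\tilde\sigma\le\sigma+M. \tag{8}$$
If not, every $i$ with $\tilde p_i>0$ has $a_i\ge\tilde a_i-M>\sigma$, and
$$\frac{\tilde\sigma}{\tilde a_i}>\frac{\sigma+M}{a_i+M}\ge\frac\sigma{a_i}.$$
So $\tilde p_i<p_i$ for every such $i$, contradicting (3). By (8), $\dot\Delta=\sigma-\tilde\sigma\ge-M$. It therefore suffices to prove that $M\equiv0$.

**Step 3: margins do not grow.** Suppose that $M(t)>0$, and let $i$ be any bidder attaining the maximum. Then $\tilde\theta_i-\theta_i=M+\Delta\ge c$, so $\tilde y_i>y_i$.

Let $k\ge0$ be the right derivative of $V_i$ at $y_i$. Since $V_i(y_i)\le V_i(0)-c$, the point $y_i$ is bounded away from zero. Thus $k\le K$ for a constant $K$ independent of $t$ and $i$. We also have
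$$\tilde p_i\ge p_i-M/\sigma.$$
This is trivial if $p_i=0$. If $p_i>0$, then $\tilde a_i>a_i>\sigma$, and (8) gives $\tilde p_i\ge1-(\sigma+M)/a_i\ge p_i-M/\sigma$.

Now increase $t$ by a small $\varepsilon$. By convexity, the slopes of $V_i$ are at most $k$ to the left of $y_i$ and at least $k$ to its right. So $\theta_i$ falls by at most $kp_i\varepsilon+o(\varepsilon)$, and $\tilde\theta_i$ falls by at least $k\tilde p_i\varepsilon+o(\varepsilon)$. The upper right derivative of $\tilde a_i-a_i=\tilde\theta_i-\theta_i-\Delta$ is therefore at most
$$k(p_i-\tilde p_i)+M\le(1+K/\sigma)M .$$
The same bound holds for the upper right derivative of $M$ wherever $M>0$. By Lemma A.1(b), $1/\sigma$ is bounded on compact subintervals of $[0,\ln(1/u_1))$. Grönwall's inequality now gives $M\equiv0$.

Hence $\Delta$ is nondecreasing in $t$, that is, nonincreasing in $u$. Since $\Delta=\delta$ near $u=0$, we also get $\Delta\le\delta$. ∎

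### B.3 Proof of Theorem 3.3

The lower bound needs a sharper form of (6). We first show that each individual bid distribution moves up. For smooth markets this is the familiar monotonicity from [10, 12].

**Lemma B.3.** *For every $i$, we have $\tilde G_i\le G_i$ on $[\tilde r,\infty)$.*

*Proof.* The claim is trivial at bids $b\ge\bar b$. By continuity, it suffices to consider $(\tilde r,\bar b]$. There $\xi_j=\ln(G_j/\tilde G_j)$ is locally Lipschitz, and $\sum_j\xi_j\ge0$ because $\Delta\ge0$. Put $\alpha=1/\tilde\sigma-1/\sigma$ and $\alpha_j=1/\tilde s_j-1/s_j$, all evaluated at the same bid. Then
$$\xi_j'=\alpha_j-\alpha,\qquad\sum_j\xi_j'=-\alpha .$$
Let $P=\{j:\xi_j>0\}$ and $N=\{j:\xi_j<0\}$. By (4), $\alpha_j\ge0$ on $P$ and $\alpha_j\le0$ on $N$.

Consider $Z=\sum_j\max\{-\xi_j,0\}$. Almost everywhere, $\xi_j'=0$ for all $j\notin P\cup N$, and $Z'=-\sum_{j\in N}\xi_j'$. This is nonnegative if $N$ is empty or $\alpha\ge0$. In the remaining case $P$ is nonempty and $\alpha<0$, so
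$$Z'=\alpha+\sum_{j\in P}\xi_j'\ge(1-|P|)\alpha\ge0 .$$
Thus $Z$ is nonnegative and nondecreasing. Since $Z(\bar b)=0$, it vanishes. ∎

**Lemma B.4.** *Let $b\in(r,\bar b]$, $u=W(b)$ and $h=-\sigma(b)\Gamma'(b)$. Then $h\le\Delta(u)$. If $m=2$, then also*
$$\Delta(u)\ge\lambda\Gamma(b)+(1-\lambda)c,\qquad\text{where }\lambda=h/\Gamma(b).$$

*Proof.* We omit the argument $b$ and write $\psi=b+\Gamma$. We know that $h\le\Gamma$ and $c\le\Delta(u)\le\Gamma$. Both claims follow if $h\le0$. They also follow if $\psi=\tilde r$, since then $\Delta(u)=\Gamma$.

Otherwise take $i$ as in (7). Write $\tilde s=\tilde s_i(\psi)$, $\rho=\tilde s/s_i\in(0,1)$ and $w=\tilde\varphi_i(\psi)$. Then $h=(1-\rho)\sigma$ and $w\ge\varphi_i\ge\nu$. By (2),
$$\tilde H_i(x)\le H_i(b)\,\frac{\tilde s}{w-x}\qquad(\tilde r\le x\le\psi). \tag{9}$$

*First claim.* Let $x=b+h\le\psi$, and note that $\nu-x=\rho\sigma$. We must show that $\tilde\beta(u)\ge x$, which is clear if $x\le\tilde r$. If $x>\tilde r$, it suffices to show that $\tilde W(x)\le u$, since $\tilde W$ is strictly increasing on $[\tilde r,x]$. This is immediate when $\tilde G_i(x)\le G_i(b)$.

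In the remaining case, Lemma B.3 gives a smallest $y\in(b,x]$ with $G_i(y)=\tilde G_i(x)$. Necessarily $y\le\bar b$. On $(b,y)$ we have $G_i<\tilde G_i(\psi)$, so $\varphi_i\le w$ by (4). Integrating $(\ln H_i)'$ gives $H_i(y)\ge H_i(b)(w-b)/(w-y)$. By (2), $W(y)\le u\sigma/(\nu-y)$. Therefore
$$\tilde G_i(x)=\frac{W(y)}{H_i(y)}\le G_i(b)\,\frac\sigma{w-b}\cdot\frac{w-y}{\nu-y}\le G_i(b)\,\frac{w-x}{\rho\,(w-b)} .$$
The last step uses that $(w-y)/(\nu-y)$ is nondecreasing in $y$. Multiplying by (9) gives $\tilde W(x)\le us_i/(w-b)\le u$.

*Second claim.* Let $j$ be the other bidder, so that $W=H_iH_j$ and $\sigma/s_i+\sigma/s_j=1$. Write $\Delta=\Delta(u)$. We first show that
$$\frac{\Delta-c}{s_j}\ge\frac{\Gamma-\Delta}{\tilde s+\Gamma-\Delta}. \tag{10}$$
We may assume that $\Delta-c<s_j$. Since $\gamma\ge c$, we have $\tilde H_j(x)\le H_j(x-c)$ for $x\in(\tilde r,\bar b+c]$, and by continuity for $x=\tilde r$. Take $x=b+\Delta$. Then (2) and (9) give
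$$u\le\tilde H_i(x)\tilde H_j(x)\le u\cdot\frac{\tilde s}{\tilde s+\Gamma-\Delta}\cdot\frac{s_j}{s_j-(\Delta-c)},$$
which rearranges to (10).

Let $k=s_i-\tilde s$. By (7), $0<k\le\Gamma$, and so $k(\tilde s+\Gamma)\le\Gamma s_i$. The right side of (10) is thus at least $k(\Gamma-\Delta)/(\Gamma s_i)$. Also $\lambda=\sigma k/(\Gamma s_i)\le\sigma/s_i$, whence $\sigma/s_j\le1-\lambda$. Multiplying (10) by $\sigma$ gives $(1-\lambda)(\Delta-c)\ge\lambda(\Gamma-\Delta)$, as required. ∎

*Proof of Theorem 3.3.* The upper bound follows by integrating $\Delta(u)\le\Delta(q)/u$.

For the lower bound, set
$$T=\ln(1/q),\qquad d(t)=\Delta(e^{-t}),\qquad\Lambda(t)=\Gamma(\beta(e^{-t})),\qquad I=\int_q^1\Delta(u)\,du=\int_0^Te^{-t}d(t)\,dt .$$
The functions $d$ and $\Lambda$ are continuous, and $c\le d\le\Lambda\le ce^t$. We have $\dot\Lambda=h$ while $e^{-t}>W(r)$, and $\dot\Lambda=0$ afterwards. So both conclusions of Lemma B.4 hold for every $t\ge0$, with $h=\dot\Lambda$.

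Suppose that $m=2$. Let $g=e^{-t}\Lambda$, so that $g\le c$ and $\dot g=-(1-\lambda)g$ with $\lambda\le1$. Since $g-ce^{-t}\le g(1-e^{-t})\le tg$, Lemma B.4 gives
$$e^{-t}d\ge g-(1-\lambda)(g-ce^{-t})\ge g+t\dot g .$$
The right side is the right derivative of $tg$. Hence $I\ge Tg(T)\ge q\ln(1/q)\Delta(q)$.

For general $m$, let $R(t)=c+\int_0^td(\tau)\,d\tau$. Since $\dot\Lambda\le d$, we have $\Lambda\le R$, and so $c\le\dot R\le R$. Thus $g=e^{-t}R$ is nonincreasing, and $c(1+t)e^{-t}\le g(t)\le c$. Choose $a\in[0,T]$ with $c(1+a)e^{-a}=g(T)$. Integration by parts gives
$$\begin{aligned}I&=g(T)-c+\int_0^Tg(t)\,dt\\&\ge g(T)-c+c\int_0^a(1+t)e^{-t}\,dt+(T-a)g(T)=g(T)\Big(T-a+\frac{e^a-1}{1+a}\Big).\end{aligned}$$
Finally, $e^a-1\ge a+a^2/2+a^3/6\ge\frac56a(1+a)$, where the last difference equals $a(a-1)^2/6$. Therefore $I\ge\frac56Tg(T)\ge\frac56q\ln(1/q)\Delta(q)$. ∎

### B.4 Proof of Theorem 4.3

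Let $U_1\le\dots\le U_n$ be uniform order statistics. We may write $Y_i=\beta(U_i)-r$, and similarly for $\tilde Y_i$ with an independent copy. By (1), the signed bias is
$$\frac1{n\delta}\sum_{i>k}\mathbb E\big[\Delta(U_k)-\Delta(U_i)\big].$$
By Theorem 3.1, both $\Delta(U_k)$ and $\Delta(U_i)$ lie in $[c,\,c/U_k]$. Since $\mathbb E[1/U_k]=n/(k-1)=1/q$, the bias is at most $(1-q)(1/q-1)\,c/\delta$ in absolute value.

For the variance, let $Q$ be the quantile function of $\mathcal F$. For $r<x<b\le\bar b$, Lemma A.2 gives $\mathcal F(\nu(x)-)\le W(x)<W(b)$. Letting $x\uparrow b$, we get $\sigma(b)\le\nu(b)\le Q(W(b))$. So $t\mapsto\beta(e^{-t})$ is Lipschitz, with slope at most $Q(e^{-t})$ in absolute value.

We use Rényi's representation $-\ln U_i=\sum_{j=i}^n\zeta_j/j$, where the $\zeta_j$ are independent standard exponentials. Let $S=\frac1n\sum_i\beta(U_{\min(i,k)})$. Then $|\partial S/\partial\zeta_j|$ is at most $Q(U_k)/n$ for $j<k$, and at most $Q(U_k)/j$ for $j\ge k$. Hence
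$$|\nabla S|^2\le Q(U_k)^2\Big(\frac{k-1}{n^2}+\frac1{k-1}-\frac1n\Big)\le\frac{Q(U_k)^2}{qn}.$$
Every Lipschitz function of independent standard exponentials satisfies the Poincaré inequality $\mathrm{Var}(S)\le4\,\mathbb E|\nabla S|^2$ [3]. The two samples are independent and $Q(U_k)$ has the law of $v_{(k)}$, so the bound follows. ∎

### B.5 Proof of Theorem 5.1

**The construction.** Take $0<r<\bar b$, and values $w_1$ and $w_2=\dots=w_m$ in $(\bar b,1]$. On $[r,\bar b]$, set
$$H_i(b)=\frac{w_i-\bar b}{w_i-b},\qquad W=\Big(\prod_iH_i\Big)^{1/(m-1)},\qquad G_i=\frac W{H_i}.$$
Then $H_i=\prod_{j\ne i}G_j$. Assume that every $G_i$ has a positive derivative on $[r,\bar b]$, which is automatic for $m=2$.

Give bidder $i$ value $0$ with probability $z_i$ and value $w_i$ otherwise. Here $z_j=G_j(r)$ for $j\ge2$, and $0<z_1<G_1(r)$. Only bidder 1 bids $r$ with positive probability. Every bid in $(r,\bar b]$ earns $w_i-\bar b$, as does the bid $r$ for bidder 1, and no bid earns more. So the $G_i$ form an equilibrium.

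In the same market, these formulas give an equilibrium for each nearby reserve $r+\delta$, with top bid $\bar b+H_1(r)\delta$. Since $\partial\ln W/\partial\bar b=-1/\sigma(\bar b)$, implicit differentiation gives
$$\lim_{\delta\downarrow0}\frac{\Delta(u)}\delta=\begin{cases}1&\text{if }u<W(r),\\ H_1(r)\,\sigma(\beta(u))/\sigma(\bar b)&\text{if }u>W(r).\end{cases} \tag{11}$$
These ratios are bounded by $1/\mathcal F(r)$, so their integrals converge too.

For (a)–(c), take $r=1/2$, $\bar b=r+\eta L$ and $w_i=\bar b+\eta d_i$, with $\eta$ small enough that all $w_i\le1$. In the variable $x=(\bar b-b)/\eta\in[0,L]$, we have $H_i=d_i/(d_i+x)$.

**Part (a).** Let $m=2$, $L=1/q-1$, $d_2=1$ and $d_1\to\infty$. Then $W\to1/(1+x)$, $\sigma(b)/\sigma(\bar b)\to1+x$ and $H_1(r)\to1$. In particular $W(r)\to q$, so we can choose $z_1$ with $z_1z_2=u_0$. The second case of (11) tends to $1/u$.

**Part (b).** Exchange $d_1$ and $d_2$. The only change in these limits is that $H_1(r)\to q$.

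**Part (c).** Let $m=3$, $L=2$, $d_2=d_3=2$ and $d_1\downarrow1$. The $G_i$ have positive derivatives because $2/(2+x)>1/(d_1+x)$. In the limit,
$$W=\frac2{(2+x)\sqrt{1+x}},\qquad\sigma(\bar b)=\eta,\qquad H_1(r)=\frac13,\qquad W(r)=q_0:=\frac1{\sqrt{12}} .$$
Since $\sigma\,du=W\,db$, the integral of (11) over $(q_0,1)$ tends to $\frac13\int_0^2W\,dx=\pi/9$. This is less than $0.974\,q_0\ln(1/q_0)$. A threshold just below $q_0$ gives the claim.

**Part (d).** The upper bound is Corollary 4.2. For the lower bound, fix $\varepsilon\in(0,1)$ and let $\delta$ be small. Take two bidders with
$$w_1=1,\quad w_2=\varepsilon,\quad z_1=\delta,\quad z_2=\frac{1-\varepsilon+2\delta}{1-\delta},\quad r=\delta,\quad\tilde r=2\delta .$$
The construction applies at both reserves, with top bids $\bar b=\varepsilon-2\delta$ and $\bar b+z_2\delta$. On $[\tilde r,\bar b]$ we have $W-\tilde W\ge G_2(G_1-\tilde G_1)\ge z_2^2\delta/(\varepsilon-b)$. Demand is the same at both reserves, so (1) gives
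$$\mu(\tilde r)-\mu(r)\ge\int_{\tilde r}^{\bar b}(W-\tilde W)\,db-\delta\ge(1-\varepsilon)^2\,\delta\ln\frac{\varepsilon-2\delta}{2\delta}-\delta .$$
Let $\delta\to0$ and then $\varepsilon\to0$.

**Smooth densities.** This is a continuity argument in the spirit of [11]. Fix a market from (a)–(c) and one of its two reserves, which we call $r$. Let $F_i^n\to F_i$ weakly, where the $F_i^n$ have smooth positive densities on $[0,1]$, and take an equilibrium for each $n$. Record staying out as the bid $0$. After passing to a subsequence and choosing a coupling, the value–bid pairs $(v_i^n,b_i^n)$ converge almost surely to independent pairs $(v_i,b_i)$. Let $H_i$ refer to this limit.

Almost surely on $\{v_i>r\}$,
$$(v_i-x)H_i(x)\le\liminf_n\,(v_i^n-b_i^n)H_i^n(b_i^n),\qquad\limsup_nH_i^n(b_i^n)\le H_i(b_i).$$
The first inequality follows from (E1) at continuity points $x>r$ of $H_i$, and extends to all $x\ge r$ by right-continuity. The second follows from weak convergence. Hence $b_i$ maximizes $(v_i-x)H_i(x)$, and $b_i<v_i$. Taking $x=b_i$ shows that $H_i^n(b_i^n)\to H_i(b_i)$.

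For each $n$, the winning probabilities add up to the probability of a sale. In the limit, $\sum_i\mathbb E[H_i(b_i)\mathbf 1\{v_i>r\}]=D(r)$. The left side is the expected number of participants who place the highest bid. So ties for the highest bid have probability zero, and the limit is an equilibrium.

By Theorem 3.1, its $u$-quantile is within $\delta'/u$ of that of the explicit equilibrium at $r+\delta'$, for all small $\delta'>0$. It therefore has the same quantile function $\beta$ as the explicit equilibrium at $r$. As $\beta$ is continuous, $\beta^n(u)\to\beta(u)$ for all $u\in(0,1)$. Applying this at both reserves and taking a diagonal sequence completes the proof. ∎
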